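# A bandwidth-uniform Gaussian approximation for the Bickel–Rosenblatt test in ordinary smooth deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Holzmann, Bissantz and Munk proved asymptotic normality of the Bickel–Rosenblatt statistic for $p$-variate data observed with known ordinary smooth noise, along one deterministic bandwidth sequence with $h\to0$ and $nh^p\to\infty$. We approximate the standardized statistic by a single Gaussian process, simultaneously for all $h\in[n^{-2/p},1]$, with error of order $\min(h^{-p},n^2h^p)^{-\delta}$ for some $\delta>0$. We require that the null density of the observations lie in $L_q$ for some $q>2$, and that the kernels satisfy an entropy condition.

Two consequences follow when the modulus of the noise characteristic function is asymptotic to a power, with a polynomial remainder. First, for Lipschitz or sinc-type spectral windows and under a weak Sobolev condition, the maximum over the bandwidths has an explicit Gumbel limit. Second, a test based on such a maximum attains the exact adaptive minimax separation constant over Sobolev balls. The matching lower bound assumes a positive continuous null density and a regularity condition on the noise, which Laplace and gamma errors satisfy.

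*AMS subject classification:* primary 62G10; secondary 62G20; 60F17

*Keywords:* Adaptive testing; Darling–Erdős theorem; Deconvolution; Degenerate U-process; Goodness of fit; Weighted approximation

## 1. Introduction

A classical way to test whether a sample has a given density is to compute the $L_2$-distance between a kernel estimator and its expectation under the hypothesis. This is the test of Bickel and Rosenblatt [1] (BR), whose multivariate limit theory is due to Hall [12]. We study it in the model

$$X_i=Z_i+\varepsilon_i,\qquad i=1,\dots,n,$$

where all variables on the right are independent and take values in $\mathbb R^p$. The $Z_i$ have an unknown density $f$ and the $\varepsilon_i$ a known density $\psi$. Only the $X_i$, with density $g=f*\psi$, are observed. The hypothesis is $H_0:f=f_0$, and we write $g_0=f_0*\psi$.

Holzmann, Bissantz and Munk [13] built a BR statistic from the deconvolution kernel estimator. Their main theorem states that it is asymptotically normal if the noise is ordinary smooth, $|\Phi_{f_0}(t)|=O(|t|^{-r})$ for some $r>p$, $h\to0$ and $nh^p\to\infty$. Univariate limit theorems for the integrated squared error are given by Piterbarg and Penskaya [20] and Butucea [2]. For supersmooth noise, Holzmann and Boysen [14] found a non-normal limit.

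All these results concern one bandwidth, fixed before the data are seen. The power of the test, however, depends on matching the bandwidth to the unknown smoothness of the alternative. For $p=1$, Butucea [3] determined the minimax rate of testing. Butucea, Matias and Pouet [4] showed that adaptation costs an iterated logarithm, as Spokoiny [22] had found in white noise; see also [21] for circular data. These papers give the separation radius up to constants. Exact constants are known in Gaussian sequence models, both direct (Ermakov [9], Ingster and Suslina [17]) and inverse (Ingster, Sapatinas and Suslina [16]).

In this paper we determine the joint behaviour of the statistics of [13] for all bandwidths in $[n^{-2/p},1]$. Section 2 contains the main result, a coupling with a Gaussian process under an $L_q$ condition on $g_0$ and an entropy condition on the kernels. The theorem of [13] is a special case of its version for a single bandwidth, which needs no entropy condition. In Section 3, under further regularity conditions stated there, we derive a limit theorem of Darling–Erdős type for the maximum over $h$ and identify the exact constant in the adaptive separation radius. Section 4 treats composite hypotheses and data-driven bandwidths. To our knowledge the coupling, the Gumbel limit and the constant are new in the convolution model, even for $p=1$.

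Technically, the closest work is that of Imai and Koike [15]. They give Gaussian approximations over rectangles for vectors of U-statistics, and apply them to a maximum of kernel test statistics over a finite set of bandwidths, for direct data. That test originates with Li and Yuan [19]. Cai and Hu [5] obtain related approximations by Gaussian chaos. The error bounds in [5,15] are governed by the worst coordinate. Here each bandwidth receives its own accuracy, which lets us cover a continuum including both ends of the range, where the normal approximation breaks down.

The form of our result is modelled on the weighted approximations of Csörgő, Csörgő, Horváth and Mason [6]. Its proof combines Stein's method for U-statistics (cf. [8,15]) with Kantorovich duality for a weighted norm. The reduction of a maximum to a stationary process goes back to Darling and Erdős [7], and was used for testing by Fan [10].

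The proofs are collected in an appendix.

## 2. The Bickel–Rosenblatt statistic as a process in the bandwidth

Let $\Phi_f(t)=\int f(x)e^{it\cdot x}dx$, and let $\hat\Phi_n$ be the empirical characteristic function of the $X_i$. We write $\|\cdot\|_q$ for the $L_q$ norm and $\|\cdot\|=\|\cdot\|_2$. For a kernel $K$ put $K_h=h^{-p}K(\cdot/h)$ and

$$\hat f_n(x)=\frac1{(2\pi)^p}\int e^{-it\cdot x}\Phi_K(ht)\frac{\hat\Phi_n(t)}{\Phi_\psi(t)}\,dt,\qquad T_n(K,h)=\|\hat f_n-K_h*f_0\|^2 .$$

The statistic depends on $K$ only through the window $\kappa=|\Phi_K|^2$. We let $K$ range over a set $\mathcal K$, which may consist of one kernel.

**Assumption A.** $\Phi_\psi$ has no zeros, and $c|t|^{-\beta}\le|\Phi_\psi(t)|\le C|t|^{-\beta}$ for large $|t|$, with $c,C,\beta>0$.

**Assumption B.** $g_0\in L_q$ for some $q\in(2,4]$.

**Assumption C.** For $K\in\mathcal K$, the function $\Phi_K$ is symmetric, vanishes outside $[-1,1]^p$ and satisfies $|\Phi_K|\le1$. The set of windows is compact in $L_2$ and does not contain $0$.

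**Assumption D.** There are $A,v\ge1$ such that, for each $\epsilon\in(0,1]$, the set $\{\kappa(a\,\cdot):K\in\mathcal K,\ 1\le a\le2\}$ can be covered by $A\epsilon^{-v}$ balls of radius $\epsilon$ in $L_2$.

Put $\lambda=4\beta+p$ and $\theta=1/2-1/q$. For real even functions $w,w'$ define

$$V_g(w,w')=\iint w(s)w'(t)|\Phi_g(s+t)|^2\,ds\,dt .$$

As in [13], let

$$C_{M,h}=\int\frac{\kappa(ht)}{|\Phi_\psi(t)|^2}\,dt,\qquad C_{V,h}=V_{g_0}\Big(\frac{\kappa(h\,\cdot)}{|\Phi_\psi|^2},\frac{\kappa(h\,\cdot)}{|\Phi_\psi|^2}\Big).$$

The standardized statistic and its weight function are

$$S_n(K,h)=\frac{(2\pi)^pnT_n(K,h)-C_{M,h}}{(2C_{V,h})^{1/2}},\qquad w_{K,h}=\frac{\kappa(h\,\cdot)}{(2C_{V,h})^{1/2}|\Phi_\psi|^2}.$$

Let $G(K,h)$ be a centred Gaussian process with covariance $2V_{g_0}(w_{K,h},w_{K',h'})$. It has unit variance, and its law does not depend on $n$. Finally, set

$$d_n(h)=\min(h^{-p},\,n^2h^p).$$

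**Theorem 1.** *Suppose that $H_0$ and Assumptions A, B and C hold.*

*(a) Under Assumption D, for each $n\ge2$ the sample and $G$ can be defined on one probability space so that*

$$E\sup_{K\in\mathcal K}\ \sup_{n^{-2/p}\le h\le1}d_n(h)^{\delta}\,|S_n(K,h)-G(K,h)|\le C,\qquad \delta=\frac{\theta}{24v+9},\tag{1}$$

*where $C$ does not depend on $n$.*

*(b) Without Assumption D, for each $K\in\mathcal K$ and $h\in[n^{-2/p},1]$ there is a coupling with $E|S_n(K,h)-G(K,h)|\le Cd_n(h)^{-\theta/33}$, where $C$ does not depend on $n$, $K$ or $h$.*

Theorem 1 of [13] asserts that $S_n(K,h)\to N(0,1)$ in law if $h\to0$ and $nh^p\to\infty$. Its smoothness assumption makes $g_0$ bounded, so it follows from (b). Indeed $n^2h^p\to\infty$ suffices, a condition familiar from direct data [15,19].

The substance of the theorem is part (a). The error stays bounded in mean over the whole range, and it decays polynomially with the distance from the two ends. Under the conditions of Theorem 2 below, the lower end $n^{-2/p}$ cannot be reduced in order. We do not claim that the exponent $\delta$ is optimal.

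**Example 1.** If $\beta>p/2$, as for univariate Laplace or exponential noise, the Hausdorff–Young inequality shows that Assumption B holds for every $f_0$. For a single kernel, Assumption D holds if $\kappa$ is Hölder continuous. It also holds if $\kappa$ is the indicator of the unit ball or of $[-1,1]^p$, which includes the sinc kernel.

For $0<s_1\le s_2<\infty$, Assumptions C and D hold with $v=2$ for the kernels $K_s$ with

$$\Phi_{K_s}=\kappa_s^{1/2},\qquad\kappa_s(t)=(1-|t|^{2s})_+,\qquad s_1\le s\le s_2,\tag{2}$$

because $(s,a)\mapsto\kappa_s(a\,\cdot)$ is Lipschitz in the supremum norm. These are the weights of Ermakov's test [9].

## 3. Tests that need no choice of bandwidth

Explicit constants require a more precise form of Assumption A. The following condition is weaker than condition (6) of [13].

**Assumption A\*.** Assumption A holds, and $C_\psi|t|^{2\beta}|\Phi_\psi(t)|^2=1+O(|t|^{-\gamma})$ as $|t|\to\infty$, for some $C_\psi,\gamma>0$.

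### 3.1. The maximum under the hypothesis

Fix one kernel and drop it from the notation. Put $m(t)=|t|^{2\beta}\kappa(t)$ and $a_L=(2\log L)^{1/2}$. We consider two cases.

(L) The window $\kappa$ is Lipschitz on $\mathbb R^p$. Then we set

$$b_L=a_L+\frac1{a_L}\log\frac{c_K}{2\pi},\qquad c_K=\frac{\big\||t|^{2\beta}(\lambda\kappa/2+t\cdot\nabla\kappa)\big\|}{\|m\|}.$$

(I) The window $\kappa$ is the indicator of the unit ball or of $[-1,1]^p$. Then we set

$$b_L=a_L+\frac1{a_L}\log\frac{\lambda a_L}{2\sqrt{2\pi}}.$$

**Theorem 2.** *Suppose that $H_0$, Assumptions A\* and C, and either (L) or (I) hold. Assume that $\int|t|^{2\gamma}|\Phi_{g_0}(t)|^2dt<\infty$ for some $\gamma>0$.*

*(a) If $n^{-2/p}\le\underline h_n<\bar h_n\le1$ and $L=\log(\bar h_n/\underline h_n)\to\infty$, then for all $x\in\mathbb R$,*

$$P\Big(a_L\Big(\sup_{\underline h_n\le h\le\bar h_n}S_n(h)-b_L\Big)\le x\Big)\to\exp(-e^{-x}).\tag{3}$$

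*(b) If $n^2h^p\to0$, then $S_n(h)\to0$ in probability.*

*(c) In case (L), relation (3) also holds for $\sup_{0<h\le1}S_n(h)$, with $L=(2/p)\log n$.*

The condition on $g_0$ implies Assumption B by Sobolev embedding, and it is automatic if $\beta>p/2$. The constants $a_L$ and $b_L$ do not involve $f_0$, and they involve the noise only through $\beta$. Part (c) gives an asymptotic level-$\alpha$ test with no bandwidth to choose, not even a smallest one.

### 3.2. The exact adaptive separation constant

Let $\mathcal F(s,R,\rho)$ be the set of densities $f$ with

$$\|f-f_0\|\ge\rho,\qquad(2\pi)^{-p}\int|t|^{2s}|\Phi_f(t)-\Phi_{f_0}(t)|^2dt\le R^2.$$

Let $\omega_p=2\pi^{p/2}/\Gamma(p/2)$ and $\ell_n=(2\log\log n)^{1/2}$, and define

$$h_n(s,R)=\left(\frac{\lambda\,\omega_p\,C_\psi^2\|g_0\|^2\,\ell_n^2}{(2\pi)^p(\lambda+2s)(\lambda+4s)R^4n^2}\right)^{1/(\lambda+4s)},\qquad\rho_n(s,R)=\Big(1+\frac{4s}\lambda\Big)^{1/2}R\,h_n(s,R)^s .$$

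With the kernels (2), let $\phi_n^*$ be the test that rejects when

$$\sup_{s_1\le s\le s_2}\ \sup_{n^{-2/p}\le h\le1}S_n(K_s,h)>\ell_n+\ell_n^{1/2}.$$

The next assumption is needed only for the lower bound.

**Assumption E.** The density $f_0$ is continuous and positive. For each $z$, $\Phi_\psi(t+z)/\Phi_\psi(t)\to1$ as $|t|\to\infty$. There are an integer $l>\beta/2$, a radius $r_0$ and a function $\Psi\in L_2$ such that, on $\{|x|>r_0\}$, $\psi$ is $C^{2l}$ and $|\Delta^l\psi|\le\Psi\sqrt\psi$. Here $\Delta$ is the Laplacian.

The conditions on $\psi$ in A\* and E hold for gamma densities. They also hold in every dimension for $\Phi_\psi(t)=(1+c|t|^2)^{-\beta/2}$, which includes Laplace noise.

**Theorem 3.** *Let Assumptions A\* and B hold, and let $0<s_1<s_2<\infty$ and $0<R_1\le R_2<\infty$.*

*(a) We have $E_{f_0}\phi_n^*\to0$, and for every $c>1$,*

$$\sup_{s\in[s_1,s_2],\,R\in[R_1,R_2]}\ \sup_{f\in\mathcal F(s,R,c\rho_n(s,R))}E_f(1-\phi_n^*)\to0 .$$

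*(b) If Assumption E also holds, then for every $c\in(0,1)$, every $R>0$ and every sequence of tests $\phi_n$,*

$$\liminf_{n\to\infty}\Big[E_{f_0}\phi_n+\sup_{s\in[s_1,s_2]}\ \sup_{f\in\mathcal F(s,R,c\rho_n(s,R))}E_f(1-\phi_n)\Big]\ge1 .$$

The radius has order $(\sqrt{\log\log n}/n)^{2s/(4s+4\beta+p)}$. For $p=1$ this is the rate of [4], where the Sobolev constraint is put on $f$ rather than on $f-f_0$.

Theorem 3 shows that the unweighted distance chosen in [13] loses nothing, even in the constant, although the local noise level varies with $g_0(x)$. If $4(s+\beta)<p$, then $nh_n(s,R)^p\to0$, so the optimal bandwidth lies outside the range covered in [13].

## 4. Further extensions

### 4.1. Composite hypotheses

Suppose that the true density $f_0$ is unknown but belongs to a parametric model, and let the density $\tilde f$ be a parametric fit. Define $\tilde S_n$ like $S_n$, with $\tilde f$ replacing $f_0$ in both $T_n$ and $C_{V,h}$.

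**Corollary 1.** *Assume the conditions of Theorem 1(a) and $\|\tilde f-f_0\|=O_P(n^{-1/2})$. Then, with $\delta'=\min(\delta,\beta/p)$,*

$$\sup_{K\in\mathcal K}\ \sup_{n^{-2/p}\le h\le1}d_n(h)^{\delta'}|\tilde S_n(K,h)-G(K,h)|=O_P(1).$$

*Under the conditions of Theorem 2, part (a) of that theorem holds for $\tilde S_n$.*

### 4.2. Data-driven bandwidths

**Corollary 2.** *Assume the conditions of Theorem 1(a) for one kernel. Let $h_n\to0$ be deterministic with $n^2h_n^p\to\infty$, and let $\hat h$ be any function of the sample with $\hat h/h_n\to1$ in probability. Then $S_n(\hat h)\to N(0,1)$ in law.*

## Appendix

Throughout, $C$ denotes constants that do not depend on $n$ or $h$.

We begin with observations from an arbitrary density $g\in L_2$. Let $g^\circ$ be the density of $X_1-X_2$, so that $g^\circ\le g^\circ(0)=\|g\|^2$. For a real even $w\in L_1\cap L_2$ put $k=\Phi_w$, $\bar k=k*g$ and

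$$H(x,y)=k(x-y)-\bar k(x)-\bar k(y)+E\bar k(X_1),\qquad Q(w)=\int w\,\big(n|\hat\Phi_n-\Phi_g|^2-1\big).$$

Under $H_0$, Parseval's formula gives $S_n(K,h)=Q(w_{K,h})$. Since $H(x,y)=\int w(t)(e^{it\cdot x}-\Phi_g(t))\overline{(e^{it\cdot y}-\Phi_g(t))}\,dt$ and $k(0)=\int w$, we have

$$Q=U+D,\qquad U=\frac1n\sum_{i\ne j}H(X_i,X_j),\qquad D=E\bar k(X_1)-\frac2n\sum_i\bar k(X_i).\tag{4}$$

The kernel $H$ is degenerate, and $V_g(w,w')=\int kk'g^\circ$. The expressions $U$ and $D$ are linear in $k$ and make sense for every real even $k\in L_2$. From $EH^2\le\int k^2g^\circ$ and $|\bar k|\le\|k\|\|g\|$ we obtain

$$EQ^2\le C\|k\|^2,\qquad|D|\le C\|k\|,\qquad E|Q|\le Cn\|k\|_1,\tag{5}$$

with $C$ depending only on an upper bound for $\|g\|$.

Let $N_j=2^{jp}$ and $\mathcal Q_j=[-2^{j+1},2^{j+1}]^p$. Write $\|\cdot\|_{\rm op}$ for the norm of an integral operator on $L_2(g\,dx)$.

**Lemma A.1.** *Let $g\in L_q$, let $w$ vanish outside $\mathcal Q_j$, and let $N_j\le n^2$. Then*

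$$\|H\|_\infty\le CN_j^{1/2}\|w\|,\qquad\sup_xEH(x,X_1)^2\le CN_j^{1/2}\|w\|^2,\tag{6}$$

$$\|H\|_{\rm op}+(E\bar k(X_1)^2)^{1/2}\le C\|w\|_q,\tag{7}$$

$$E|Q(w)|^r\le C_r\|w\|^r\qquad(r\ge2).\tag{8}$$

**Proof.** We have $\|k\|_\infty\le\|w\|_1\le CN_j^{1/2}\|w\|$ and $Ek(x-X_1)^2\le\|k\|_\infty\|k\|\|g\|$. This gives (6).

Let $1/q+1/q'=1$ and $1/q_1=1/2+1/(2q)$, so that $q_1$ is conjugate to $2q'$. For real $\phi\in L_2(g\,dx)$, the Hölder and Hausdorff–Young inequalities give

$$\Big|\iint k(x-y)(\phi g)(x)(\phi g)(y)\,dx\,dy\Big|\le\|w\|_q\|\Phi_{\phi g}\|_{2q'}^2\le C\|w\|_q\|\phi g\|_{q_1}^2\le C\|w\|_q\|g\|_q\int\phi^2g .$$

So the symmetric operator with kernel $k(x-y)$ has norm at most $C\|w\|_q$. It maps $1$ to $\bar k$, and $H$ is its compression to the centred functions. This proves (7).

For (8) we use the Rosenthal inequality for degenerate U-statistics (see [11]):

$$E\Big|\sum_{i\ne j}H(X_i,X_j)\Big|^r\le C_r\Big\{(n^2EH^2)^{r/2}+nE\big(nE[H^2\mid X_1]\big)^{r/2}+n^2E|H|^r\Big\}.$$

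Take $\|w\|=1$. By (6),

$$E|U|^r\le C_r\big\{1+(N_j^{1/2}/n)^{r/2-1}+(N_j^{1/2}/n)^{r-2}\big\}\le C_r,$$

and $D$ is bounded by (5). □

**Lemma A.2.** *Let $\mathcal W$ be a metric space that has $\epsilon$-nets of size at most $A\epsilon^{-v}$ for all $\epsilon\le1$. Let $Y$ be a continuous process on $\mathcal W$ with $E|Y(w)-Y(w')|^{2v}\le A\,{\rm dist}(w,w')^{2v}$. Then for every finite $\epsilon$-net $\mathcal N$ with $\epsilon\le1$,*

$$E\sup_{\mathcal W}|Y|\le E\max_{\mathcal N}|Y|+C\epsilon^{1/2}.$$

**Proof.** This is the usual chaining argument. Take nets of radius $\epsilon_i=2^{-i}\epsilon$, starting from $\mathcal N$, and link each point to a nearest point of the preceding net. The largest increment at level $i\ge1$ has mean at most $C(\epsilon_i^{-v})^{1/(2v)}\epsilon_i=C\epsilon_i^{1/2}$. Now sum over $i$. □

The next result is the core of the paper. Put $d_j=\min(N_j,n^2/N_j)$ for the indices $j\ge0$ with $N_j\le n^2$. Then $1\le d_j\le n$, and for each $\eta>0$ the sum $\sum_jd_j^{-\eta}$ is bounded uniformly in $n$.

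**Proposition A.1.** *Let $g\in L_q$. For $N_j\le n^2$, let $\mathcal W_j$ be a set of real even functions with $|w|\le AN_j^{-1/2}1_{\mathcal Q_j}$, which has $\epsilon$-nets in $L_2$ of size at most $A\epsilon^{-v}$ for all $\epsilon\le1$. Then there is a coupling of the sample with a centred Gaussian process $G(w)$ of covariance $2V_g$ such that*

$$E\sum_jd_j^\delta\sup_{w\in\mathcal W_j}|Q(w)-G(w)|\le C,\qquad\delta=\frac\theta{24v+9}.$$

*The constant depends only on $p,q,v,A$ and an upper bound for $\|g\|_q$.*

**Proof.** *Step 1: discretization.* The process $Q$ is continuous on $\mathcal W_j$, and $G$ has a continuous version there by Dudley's entropy bound. By (8), Lemma A.2 applies to $Q-G$ under every coupling.

Choose a $d_j^{-4\delta}$-net of $\mathcal W_j$ with at most $Ad_j^{4v\delta}$ points. The total chaining error is at most $C\sum_jd_j^\delta d_j^{-2\delta}\le C$. Index the points of all these nets by $a$, and write $w_a,d_a,N_a,H_a,U_a,G_a$ for the corresponding objects. With $\eta=(4v+1)\delta$ we have

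$$\sum_ad_a^{-\eta}\le C,\qquad\delta+\eta-\theta/3=-\eta.\tag{9}$$

Since $\|w_a\|_q\le CN_a^{-\theta}$, (7) gives $\sum_ad_a^\delta E|D(w_a)|\le C$. It therefore suffices to couple the vectors $U=(U_a)$ and $G=(G_a)$ at bounded mean distance in the norm $\sum_ad_a^\delta|x_a|$. Such a coupling extends to the sample and the whole process by the gluing lemma. By Kantorovich duality, we must show that

$$|EF(U)-EF(G)|\le C\tag{10}$$

for every $F$ that is 1-Lipschitz in this norm.

*Step 2: smoothing.* Let $\tilde F$ be the convolution of $F$ with independent centred normal laws of standard deviations $d_a^{-\delta-\eta}$. By (9), $|F-\tilde F|\le C$. We have $|\partial_aF|\le d_a^\delta$, and further derivatives can be placed on the normal density. Hence

$$|\partial_{aa'}\tilde F|\le C(d_ad_{a'})^{\delta+\eta},\qquad|\partial_{aa'a''}\tilde F|\le C(d_ad_{a'}d_{a''})^{\delta+\eta}.\tag{11}$$

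*Step 3: a Stein identity.* Put

$$R_{a,i}=\frac2n\sum_{j\ne i}H_a(X_i,X_j),\qquad R_i=(R_{a,i})_a,\qquad\Gamma_{aa'}=\frac12\sum_iR_{a,i}R_{a',i}.$$

Then $U=\frac12\sum_iR_i$. The vector $U-R_i$ does not involve $X_i$, and $R_i$ is centred given the other observations. For smooth $\phi$, therefore,

$$E[U_a\phi(U)]=\frac12\sum_iE\big[R_{a,i}(\phi(U)-\phi(U-R_i))\big].$$

Take $G$ independent of the sample and differentiate $E\tilde F(\sqrt x\,U+\sqrt{1-x}\,G)$ in $x\in(0,1)$. Apply the identity above and Taylor's formula to the terms containing $U_a$, and Gaussian integration by parts to those containing $G_a$. This yields

$$\begin{aligned}|E\tilde F(U)-E\tilde F(G)|\le{}&\sum_{a,a'}\|\partial_{aa'}\tilde F\|_\infty\,E|\Gamma_{aa'}-2V_g(w_a,w_{a'})|\\&+\sum_{a,a',a''}\|\partial_{aa'a''}\tilde F\|_\infty\,nE|R_{a,1}R_{a',1}R_{a'',1}|.\end{aligned}\tag{12}$$

*Step 4: the error terms.* The point is that each error is small as soon as one of its indices has a large $d_a$. We use $N_a^{1/2}/n\le d_a^{-1/2}$ and $\theta\le1/4$.

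Conditionally on $X_1$, the variable $R_{a,1}$ is a sum of independent centred terms. So $nER_{a,1}^2\le C$, and by (6),

$$nER_{a,1}^4\le C(N_a^{1/2}/n+N_a/n^2)\le Cd_a^{-1/2}.$$

Thus $nE|R_{a,1}|^3\le Cd_a^{-1/4}$, and Hölder's inequality gives

$$nE|R_{a,1}R_{a',1}R_{a'',1}|\le C(d_ad_{a'}d_{a''})^{-\theta/3}.\tag{13}$$

Next, $E\Gamma_{aa'}=2(1-1/n)EH_aH_{a'}$, and

$$EH_aH_{a'}=V_g(w_a,w_{a'})-2E[\bar k_a\bar k_{a'}]+E\bar k_a\,E\bar k_{a'}.$$

By (7) and $d_a\le n$, it follows that $|E\Gamma_{aa'}-2V_g(w_a,w_{a'})|\le C(d_ad_{a'})^{-\theta}$.

For the variance, write

$$\Gamma_{aa'}=\frac2{n^2}\sum_{i\ne j}(H_aH_{a'})(X_i,X_j)+\frac2{n^2}\sum_{i,j,j'\ {\rm distinct}}H_a(X_i,X_j)H_{a'}(X_i,X_{j'}).$$

By Hoeffding's variance formula, the Cauchy–Schwarz inequality and (6), the first term has variance at most

$$C\Big(n^{-1}\sup_xEH_a(x,X_1)^2+n^{-2}\|H_a\|_\infty^2\Big)EH_{a'}^2\le Cd_a^{-1/2}.$$

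In the second term, split $H_a(x,y)H_{a'}(x,z)$ into $\Pi(y,z)=EH_a(X_1,y)H_{a'}(X_1,z)$ and a remainder. Both parts are completely degenerate. Since $\Pi$ is the kernel of the product of the two operators, $E\Pi^2\le\|H_a\|_{\rm op}^2EH_{a'}^2$. Hence the second term has variance at most

$$C\Big(\|H_a\|_{\rm op}^2+n^{-1}\sup_xEH_a(x,X_1)^2\Big)EH_{a'}^2\le Cd_a^{-2\theta}.$$

The same bounds hold with $a$ and $a'$ exchanged. Taking the geometric mean, we get

$$E|\Gamma_{aa'}-2V_g(w_a,w_{a'})|\le C(d_ad_{a'})^{-\theta/2}.\tag{14}$$

Insert (11), (13) and (14) into (12). By (9), the result is at most $C(\sum_ad_a^{-\eta})^2+C(\sum_ad_a^{-\eta})^3\le C$. This proves (10). □

**Proof of Theorem 1.** Put $m(t)=|t|^{2\beta}\kappa(t)$ and $m_h=h^{p/2}m(h\,\cdot)$. By Assumption A and continuity, $|\Phi_\psi(t)|^{-2}$ lies between two positive multiples of $(1+|t|)^{2\beta}$. Hence $h^\lambda C_{V,h}\le C$ for $h\le1$, and $h^\lambda C_{V,h}$ is bounded below by a positive multiple of

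$$V_{g_0}(m_h,m_h)=\int|\Phi_{g_0}(z)|^2(m*m)(hz)\,dz.\tag{15}$$

The right side is continuous and positive in $(\kappa,h)$ on the product of the compact set of windows and $[0,1]$. So $C_{V,h}\asymp h^{-\lambda}$, uniformly in $K$.

Call $\{(K,h):2^{-j-1}<h\le2^{-j}\}$ the $j$th block, and let $\mathcal W_j$ be the set of its weights $w_{K,h}$. These satisfy $|w|\le CN_j^{-1/2}1_{\mathcal Q_j}$. With $a=2^{j+1}h$, the map

$$\kappa(a\,\cdot)\mapsto2^{-j\lambda/2}\kappa(h\,\cdot)|\Phi_\psi|^{-2}$$

is Lipschitz in $L_2$, uniformly in $j$. So is the subsequent normalization, because the seminorm $V_{g_0}(w,w)^{1/2}$ is at most $C\|w\|$ and is bounded below on the image.

Assumption D therefore gives $\epsilon$-nets of $\mathcal W_j$ of size $C\epsilon^{-v}$. Since $d_n(h)\asymp d_j$ on the $j$th block, Proposition A.1 proves (a). For (b), apply it to a single weight, with $v=1$. □

We record two further facts. By Dudley's bound and (1), for every block $\mathcal B$ intersected with $\{h\ge n^{-2/p}\}$,

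$$E\sup_{\mathcal B}|G|+E\sup_{\mathcal B}|S_n|\le C.\tag{16}$$

Under Assumption A\*, put $\tilde m_h=C_\psi^{-1}h^{\lambda/2}\kappa(h\,\cdot)|\Phi_\psi|^{-2}$ and decrease $\gamma$ so that $\gamma<1/2$. Then $|\tilde m_h-m_h|\le Ch^{\lambda/2}(1+|t|)^{2\beta-\gamma}\kappa(ht)$. Together with (15), this gives, uniformly in $K$,

$$\|\tilde m_h-m_h\|\le Ch^\gamma,\qquad C_{V,h}\sim(2\pi)^pC_\psi^2\|g_0\|^2\|m\|^2h^{-\lambda}\quad(h\to0).\tag{17}$$

**Proof of Theorem 2.** In both cases $\|m(\cdot+z)-m\|$ is bounded by a positive power of $|z|$. After decreasing $\gamma$, we may thus assume that $\int|y|^{2\gamma}|\Phi_m(y)|^2dy<\infty$. Moreover,

$$g^\circ(0)-g^\circ(x)=(2\pi)^{-p}\int(1-\cos t\cdot x)|\Phi_{g_0}(t)|^2dt\le C|x|^{2\gamma}.$$

(a) Let $B$ be white noise on $\mathbb R^p$. We may represent $G(h)$ as the integral against $B$ of the function $\Phi_{\tilde m_h}\sqrt{g^\circ}$, normalized in $L_2$. Define $Y(\log(1/h))$ in the same way from $\Phi_{m_h}\sqrt{g^\circ(0)}$, whose norm does not depend on $h$.

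Since $\Phi_{m_h}=h^{-p/2}\Phi_m(\cdot/h)$, the squared distance between these two functions is at most

$$Ch^{2\gamma}+2\int|\Phi_m(y)|^2\big(g^\circ(0)-g^\circ(hy)\big)dy\le Ch^{2\gamma}.$$

On each block both processes have polynomial covering numbers. By Dudley's bound, the supremum of their difference over the $j$th block has mean at most $C2^{-j\gamma/2}$. Combining this with (1), we find $\delta_1>0$ such that

$$\sup_{n^{-2/p}\le h\le1}d_n(h)^{\delta_1}|S_n(h)-Y(\log(1/h))|=O_P(1).\tag{18}$$

The process $Y$ is stationary, with correlation $r(x)=\langle m,m_{e^{-x}}\rangle/\|m\|^2\le Ce^{-px/2}$ for $x\ge0$. In case (I), $r(x)=e^{-\lambda|x|/2}$. In case (L), the map $x\mapsto m_{e^{-x}}$ is differentiable in $L_2$, and $r(x)=1-c_K^2x^2/2+o(x^2)$. Here $c_K>0$, since $r$ is not constant.

We use Pickands' theorem [18, Theorem 12.3.5]. If a standardized stationary Gaussian process has $r(x)=1-c|x|^\alpha+o(|x|^\alpha)$ at $0$ and $r(x)\log x\to0$ at infinity, then its maximum over $[0,L]$ satisfies (3) with

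$$b_L=a_L+a_L^{-1}\log\big(c^{1/\alpha}\mathcal H_\alpha(2\pi)^{-1/2}a_L^{2/\alpha-1}\big).$$

Since $\mathcal H_1=1$ and $\mathcal H_2=\pi^{-1/2}$, these are the constants of Section 3.1.

Now remove a piece of length $\log L$ from each end of the range of $\log(1/h)$. On these pieces $\sup|Y|=O_P(\sqrt{\log\log L})$. By (18), both $Y$ and $S_n$ are $o_P(a_L)$ there. On the remaining interval $d_n(h)\ge L^p$, so the two processes differ by $o_P(1/a_L)$ uniformly. The maximum of $Y$ over the whole range is $a_L(1+o_P(1))$. Hence, with probability tending to one, both suprema are determined by the remaining interval, and (3) follows.

(b) Let $n^2h^p\le1$. Split $k=\Phi_{m_h}$ into its parts on $\{|x|\le\varrho\}$ and $\{|x|>\varrho\}$, where $\varrho=(hn^{-2/p})^{1/2}$. The first part has $L_1$ norm at most $C\varrho^{p/2}$. The second has $L_2$ norm at most $C(h/\varrho)^\gamma$. By (5) and (17),

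$$E|S_n(h)|\le CE|Q(\tilde m_h)|\le C\big(h^\gamma+n\varrho^{p/2}+(h/\varrho)^\gamma\big)\le C(n^2h^p)^{\gamma_1}\tag{19}$$

for some $\gamma_1>0$.

(c) In case (L), (5) gives $E|Q(\tilde m_h)-Q(\tilde m_{h'})|^2\le C|\log(h/h')|^2$ for $1/2\le h/h'\le2$. Apply Lemma A.2 with $v=1$ on the interval $[2^{-i-1}n^{-2/p},2^{-i}n^{-2/p}]$, $i\ge0$. By (19), the supremum of $|S_n|$ over this interval has mean at most

$$C\big(\epsilon^{-1}2^{-ip\gamma_1}+\epsilon^{1/2}\big)$$

for every $\epsilon\le1$. Take $\epsilon=2^{-2ip\gamma_1/3}$ and sum over $i$. This shows that $\sup_{h\le n^{-2/p}}|S_n(h)|=O_P(1)$, and (c) follows from (a). □

**Proof of Theorem 3.** Fix $K=K_s$, $h=h_n(s,R)$ and $w=w_{K,h}$, and define the quadratic form $\mu[\phi]=n\int w|\Phi_\phi|^2$. If the observations have density $g$, then

$$S_n(K,h)=\mu[g-g_0]+W+Q(w),\qquad W=2n\int w\,(\hat\Phi_n-\Phi_g)\overline{\Phi_{g-g_0}}.\tag{20}$$

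Here $W=2\sum_i(\phi(X_i)-E\phi(X_i))$, where $\phi$ is the Fourier transform of $w\overline{\Phi_{g-g_0}}$. With the exponents of Lemma A.1,

$$EW^2\le4n\|g\|_q\|\phi\|_{2q'}^2\le Cn\|g\|_q\|w\Phi_{g-g_0}\|_{q_1}^2\le C\|g\|_q\|w\|_q\,\mu[g-g_0].\tag{21}$$

This bound is also valid with $2$ in place of $q$.

Put $\pi_s=4s/(\lambda+4s)$ and

$$I_s=\int|t|^{4\beta}\kappa_s^2\,dt=\frac{8s^2\omega_p}{\lambda(\lambda+2s)(\lambda+4s)}.$$

By (17) and the definitions of $h$ and $\rho_n=\rho_n(s,R)$, we have, uniformly in $s$ and $R$,

$$h^{2s}R^2=(1-\pi_s)\rho_n^2,\qquad\frac{n(2\pi)^p\pi_s\rho_n^2}{(2C_{V,h})^{1/2}}\sim\left(\frac{n^2(2\pi)^p\pi_s^2\rho_n^4h^\lambda}{2C_\psi^2\|g_0\|^2I_s}\right)^{1/2}=\ell_n.\tag{22}$$

Also, $h$ lies in $[n^{-2/p},1]$ for large $n$, and $d_n(h)$ exceeds a fixed positive power of $n$.

*Part (a).* There are $O(\log n)$ blocks. By (16) and Gaussian concentration,

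$$P\big(\sup G>\ell_n+\ell_n^{1/2}/2\big)\le C\log n\,\exp\big(-(\ell_n+\ell_n^{1/2}/2-C)^2/2\big)\to0 .$$

Since $\sup|S_n-G|=O_P(1)$ by (1), the level tends to zero.

Let $f\in\mathcal F(s,R,c\rho_n)$ with $c>1$. The norms $\|g\|$ are uniformly bounded, because of the Sobolev constraint and $|\Phi_f-\Phi_{f_0}|\le2$. Using $\kappa_s(t)\ge1-|t|^{2s}$ and (22),

$$\mu[g-g_0]\ge\frac{n(2\pi)^p(c^2\rho_n^2-h^{2s}R^2)}{(2C_{V,h})^{1/2}}\ge(c^2+o(1))\ell_n .$$

By (5) and (21) with exponent $2$, we have $E(W+Q)^2\le C(1+\mu[g-g_0])$. Chebyshev's inequality completes the proof of (a).

*Part (b).* We use a mixture over the smoothness and a truncated second moment argument, the scheme familiar from sequence models [17,22]. All limits below are uniform in $s$.

*Step 1: the priors.* Fix $c_1\in(c,1)$ and $\eta\in(0,1/30)$ with $(1+30\eta)c_1^4<1$. The probability density $\nu$ proportional to $|t|^{4\beta}\kappa_s(t)$ satisfies

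$$\int\kappa_s\nu=\pi_s,\qquad\int|t|^{2s}\nu=1-\pi_s,\qquad\int|t|^{-4\beta}\nu^2=\pi_s^2/I_s .$$

Take this density for $s=s_1$, remove a small ball around $0$, and renormalize. We obtain a bounded even density $\nu$, supported in an annulus, for which the three identities hold up to factors in $[1-\eta,1+\eta]$ for all $s$ in some interval $[s_1,s_1']$ with $s_1<s_1'\le s_2$.

Since $f_0$ is positive and continuous, $g_0$ is bounded below on compact sets. By truncating and mollifying $g_0$, we find a real $\chi\in C_c^\infty$ with

$$\|\chi\|=1,\qquad\|g_0\|^2\int\chi^4/g_0^2\le1+\eta .$$

For $s\in[s_1,s_1']$ put $\rho=c_1\rho_n$ and $\mu_0=c_1^2\ell_n$. Note that $n\rho^2h^{\lambda/2}\asymp\ell_n$. Let $\zeta$ be a centred stationary Gaussian field with covariance $\int e^{it\cdot x}h^p|ht|^{-4l}\nu(ht)\,dt$, and set

$$\varphi=\rho(-h^2\Delta)^l(\chi\zeta),\qquad u=\frac{\varphi*\psi}{g_0},\qquad\xi=u\sqrt{g_0}.$$

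Then $\int\varphi=0$. Since the law of $\zeta(h\,\cdot)$ does not depend on $h$, we also have $\|\varphi\|_\infty=O_P(\rho\sqrt{\log n})$.

*Step 2: quadratic functionals of the prior.* Let $\omega\ge0$ be even, with $|t|^{4l}\omega(t)$ continuous and of polynomial growth. Put $\|\varphi\|_\omega^2=(2\pi)^{-p}\int\omega(ht)|\Phi_\varphi(t)|^2dt$. By dominated convergence,

$$\rho^{-2}E\|\varphi\|_\omega^2=\iint\omega(y+hz)\frac{|y+hz|^{4l}}{|y|^{4l}}\nu(y)\frac{|\Phi_\chi(z)|^2}{(2\pi)^p}\,dz\,dy\to\int\omega\nu .$$

The covariance operator of $\varphi$ for the norm $\|\cdot\|_\omega$ has norm at most $C\rho^2h^p$. Indeed, this norm is the supremum of $\|\rho(-h^2\Delta)^l(\chi e)\|_\omega^2$ over $e$ in the unit ball of the reproducing kernel space of $\zeta$. Such an $e$ has spectrum in $\{|t|\le1/h\}$ and satisfies $\|e\|^2\le Ch^p$. On that spectrum, $\omega(ht+hz)^{1/2}|ht+hz|^{2l}\le C(1+|z|)^C$, so Young's inequality gives the bound.

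Consequently, with $\varphi'$ an independent copy of $\varphi$,

$${\rm Var}\|\varphi\|_\omega^2+E\langle\varphi,\varphi'\rangle_\omega^2\le C\rho^4h^p.\tag{23}$$

We use these facts for $\omega=1,\ |t|^{2s},\ \kappa_s,\ |t|^{-2\beta}$ and $|t|^{-4l}$.

Let $\mathcal D$ be a ball containing all points within distance $r_0+1$ of ${\rm supp}\,\chi$. For $x\notin\mathcal D$ we can move $\Delta^l$ onto $\psi$. By Assumption E and the Cauchy–Schwarz inequality,

$$(\varphi*\psi)^2(x)\le\rho^2h^{4l}\big((\chi\zeta)^2*\Psi^2\big)(x)\int_{{\rm supp}\,\chi}\psi(x-y)\,dy\le C\rho^2h^{4l}\big((\chi\zeta)^2*\Psi^2\big)(x)\,g_0(x).$$

On $\mathcal D$, the density $g_0$ is bounded below. Therefore

$$\int_{\mathcal D^c}\xi^2\le Ch^{4l}\|\varphi\|_{|t|^{-4l}}^2,\qquad\|\varphi*\psi\|^2+\int_{\mathcal D}\xi^2\le Ch^{2\beta}\|\varphi\|_{|t|^{-2\beta}}^2.\tag{24}$$

These inequalities are deterministic, so they also hold with $e$ in place of $\zeta$. As $2l>\beta$, the covariance operator $\Sigma$ of $\xi$ in $L_2$ satisfies

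$$n\|\Sigma\|\le C\ell_nh^{p/2},\qquad n\,{\rm tr}\,\Sigma\le C\ell_nh^{-p/2}.\tag{25}$$

*Step 3: the exact size of the prior.* Let $\zeta_1=\psi*(-h^2\Delta)^l\zeta$. This field is stationary, with spectral density $h^p\nu(ht)|\Phi_\psi(t)|^2$. Let $\xi_0=\rho\chi\zeta_1/\sqrt{g_0}$, and denote its covariance operator by $\Sigma_0$. This operator also satisfies (25).

By the spectral representation, $E\|\varphi*\psi-\rho\chi\zeta_1\|^2$ equals

$$\frac{\rho^2}{(2\pi)^p}\iint|\Phi_\chi(z)|^2\,\Big|\frac{|y+hz|^{2l}}{|y|^{2l}}\Phi_\psi(y/h+z)-\Phi_\psi(y/h)\Big|^2\nu(y)\,dz\,dy .$$

This is $o(\rho^2h^{2\beta})$ by Assumption E and dominated convergence, since $|y+hz|^{2l}|\Phi_\psi(y/h+z)|\le Ch^\beta|y+hz|^{2l-\beta}$. Together with (24), it gives $E\|\xi-\xi_0\|^2=o(\rho^2h^{2\beta})$.

Hence $\Sigma-\Sigma_0$ has trace norm $o(\rho^2h^{2\beta})$, and by (25), $n^2|{\rm tr}\,\Sigma^2-{\rm tr}\,\Sigma_0^2|=o(\ell_n^2)$. Young's inequality and Parseval's formula give

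$${\rm tr}\,\Sigma_0^2\le\rho^4\int\frac{\chi^4}{g_0^2}\cdot(2\pi)^p\int h^{2p}\nu(ht)^2|\Phi_\psi(t)|^4dt\le\big((1+\eta)^2+o(1)\big)\frac{(2\pi)^p\pi_s^2\rho^4h^\lambda}{C_\psi^2\|g_0\|^2I_s}.$$

By (22), it follows that $n^2\,{\rm tr}\,\Sigma^2/2\le(1+3\eta)\mu_0^2$ for large $n$.

For independent centred Gaussian elements $\xi,\xi'$ with covariance operators $\Sigma,\Sigma'$, and for $x^2\|\Sigma\|\|\Sigma'\|<1$,

$$Ee^{x\langle\xi,\xi'\rangle}=\det\big(I-x^2\Sigma^{1/2}\Sigma'\Sigma^{1/2}\big)^{-1/2}\le\exp\Big(\frac{x^2\,{\rm tr}(\Sigma\Sigma')}{2(1-x^2\|\Sigma\|\|\Sigma'\|)}\Big).\tag{26}$$

In particular, for two independent copies and large $n$,

$$Ee^{in\langle\xi,\xi'\rangle}\le\exp\big(i^2(1+4\eta)\mu_0^2\big)\qquad\text{for the integers }i=1,2.\tag{27}$$

*Step 4: the truncated likelihood ratio.* Let $\Omega$ be the event on which

- $|\varphi|\le f_0/\log n$, and hence $|u|\le1/\log n$;
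- $f_0+\varphi\in\mathcal F(s,R,c\rho_n)$;
- $\|\varphi*\psi\|+\|\xi\|\le C\rho h^\beta$, for a large constant $C$;
- $|\mu[\varphi*\psi]-\mu_0|\le2\eta\mu_0$.

We have $\mu[\varphi*\psi]=n(2\pi)^p(2C_{V,h})^{-1/2}\|\varphi\|_{\kappa_s}^2$ and $(1+\eta)c_1^2<1$. So Steps 1 and 2 and (22) show that $P(\Omega)\to1$. Define

$$\mathcal A=\{S_n(K_s,h)\le(1+3\eta)\mu_0\},\qquad\Lambda_s=1_{\mathcal A}\,E_\zeta\Big[1_\Omega\prod_{i=1}^n(1+u(X_i))\Big].$$

On $\Omega$, (5), (20) and (21) show that the probability of $\mathcal A$ under the density $g_0(1+u)$ tends to one uniformly. Thus $E_{f_0}\Lambda_s\to1$.

Let primes denote an independent copy, and put $\tau=\langle\xi,\xi'\rangle$. On $\Omega\cap\Omega'$, the function $\tilde g=g_0(1+u)(1+u')/(1+\tau)$ is a density, and $\tilde g/g_0\to1$ uniformly. We have

$$E_{f_0}\Lambda_s^2=E\big[1_{\Omega\cap\Omega'}(1+\tau)^nP_{\tilde g}(\mathcal A)\big],\qquad(1+\tau)(\tilde g-g_0)=\varphi*\psi+\varphi'*\psi+(g_0uu'-\tau g_0).$$

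The last bracket has $L_2$ norm $o(\rho h^\beta)$. Since $\mu[\phi]\le Cnh^{p/2}\|\phi\|^2$, its $\mu$-value is $o(\mu_0)$.

Let $\Omega_1$ be the event that the bilinear form of $\mu$, evaluated at $\varphi*\psi$ and $\varphi'*\psi$, is at most $\eta\mu_0$ in absolute value. By (23), $P(\Omega_1^c)\le Ch^p$. On $\Omega\cap\Omega'\cap\Omega_1$, for large $n$,

$$(2-7\eta)\mu_0\le\mu[\tilde g-g_0]\le3\mu_0 .$$

By (20), the event $\mathcal A$ then implies $W+Q(w)\le-(1-10\eta)\mu_0$. By (21), $EW^2\le C\ell_nh^{p\theta}$. Now apply Proposition A.1 to the density $\tilde g$ and the single weight $w$. It places $Q(w)$ within mean distance $Cd_n(h)^{-\theta/33}$ of a centred normal variable. The variance of that variable is $2V_{\tilde g}(w,w)$, which tends to $1$ because $\tilde g^\circ/g_0^\circ\to1$ uniformly. Hence, for some $c'>0$,

$$P_{\tilde g}(\mathcal A)\le\exp\big(-(1-22\eta)\mu_0^2/2\big)+n^{-c'}.$$

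Use $(1+\tau)^n\le e^{n\tau}$ and (27), together with the Cauchy–Schwarz inequality on $\Omega_1^c$. Since $e^{\mu_0^2}$ is a power of $\log n$, we obtain

$$E_{f_0}\Lambda_s^2\le e^{(1+30\eta)\mu_0^2/2}+o(1)=(\log n)^{(1+30\eta)c_1^4}+o(1).\tag{28}$$

*Step 5: mixing over $s$.* As $s$ runs through $[s_1,s_1']$, the values $\log h_n(s,R)$ fill an interval whose length is of order $\log n$. So we can choose $J\asymp\log n/\log\log n$ values of $s$ whose bandwidths differ pairwise by factors of at least $\log n$.

Take two of these values, $s$ and $s'$, with bandwidths $h<h'$. By (25),

$$n^2\,{\rm tr}(\Sigma\Sigma')\le n\|\Sigma\|\cdot n\,{\rm tr}\,\Sigma'\le C\ell_n^2(h/h')^{p/2}\to0 .$$

Dropping the indicators $1_{\mathcal A}$ and using (26), we get $E_{f_0}\Lambda_s\Lambda_{s'}\le1+o(1)$. The bound (28) is $o(J)$. Hence the average $\bar\Lambda$ of the $J$ variables $\Lambda_s$ satisfies $E_{f_0}\bar\Lambda\to1$ and $E_{f_0}\bar\Lambda^2\le1+o(1)$. Thus $\bar\Lambda\to1$ in mean square.

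For any test $\phi_n$, the largest type II error is therefore at least

$$E_{f_0}[(1-\phi_n)\bar\Lambda]=1-E_{f_0}\phi_n+o(1).\qquad\square$$

**Proof of Corollary 1.** By (16), $\sup h^{p/2}|S_n(K,h)|=O_P(1)$. So $nT_n=O_P(h^{-2\beta-p})$, uniformly in $K$ and $h$. Replacing $f_0$ by $\tilde f$ changes $(nT_n)^{1/2}$ by at most $n^{1/2}\|\tilde f-f_0\|=O_P(1)$. It therefore changes $nT_n/C_{V,h}^{1/2}$ by $O_P(h^\beta)$, uniformly.

The replacement also changes $g^\circ$ by $O_P(n^{-1/2})$ in the supremum norm, and hence $C_{V,h}$ by a factor $1+O_P(n^{-1/2})$. By (16), $\sup|S_n|=O_P(\log n)$. Since $d_n(h)\le\min(h^{-p},n)$, the first claim follows from (1). The proof of Theorem 2(a) uses (1) only through (18), so it applies to $\tilde S_n$. □

**Proof of Corollary 2.** By (1), $S_n(\hat h)-G(\hat h)\to0$ in probability. The standard deviation of $G(ah)-G(h)$ is at most $C\|\kappa(a\,\cdot)-\kappa\|$ for $1/2\le a\le2$, and this tends to zero as $a\to1$, uniformly in $h$. The covering numbers are uniform over the blocks. Dudley's bound therefore gives $G(\hat h)-G(h_n)\to0$ in probability, and $G(h_n)$ is standard normal. □
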